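\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\sub}{\mathcal{S}}
\newcommand{\set}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{THEO}{Theorem}
\newtheorem{LEMM}{Lemma}
\newtheorem{DEFI}{Definition}
\newtheorem{PROP}{Proposition}

\title{Sharp Thresholds for Greedy Feature Selection\\ in Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data that live on a union of subspaces can be clustered by representing each point with
orthogonal matching pursuit (OMP), provided that OMP picks only points from the correct
subspace. Dyer, Sankaranarayanan and Baraniuk proved that this event, \emph{exact feature
selection} (EFS), occurs when the mutual coherence $\mu_c$ between clusters is below the inradius
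$r$ of the cluster minus a penalty. You, Robinson and Vidal later obtained the condition
$\mu_c<r^2$. We show that $r^2$ cannot be improved in the worst case, and that the penalty
disappears for a uniformly sampled cluster, whatever the other clusters are. For $d$ points in
dimension $k$ and any fixed $\eta>0$, the condition $\mu_c\le r-\eta r(1-r)$ implies EFS with
probability tending to one. For dense sampling in high dimension, $\mu_c\ge r+\eta r(1-r)$ implies
failure. Under sparse sampling OMP goes beyond the inradius: $\mu_c\le(1-\eta)/\sqrt k$ suffices
once $d-k\gg\log k$, although $r=o(1/\sqrt k)$ when $d\sim k$, and the constant $1$ is optimal. As
consequences we locate the phase transition of OMP in terms of the principal angles, and we prove
an unbounded gap between OMP and nearest neighbor selection near critical sampling.
\end{abstract}

\section{Introduction}

\subsection{Unions of Subspaces}
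Face images under varying light and trajectories of moving objects are two of many kinds of data
that concentrate near several low-dimensional subspaces. Learning such a model requires deciding
which points share a subspace. Sparse subspace clustering \citep{EV} does so by writing each point
as a sparse combination of the others and partitioning the resulting graph. \citet{DSB} proposed to
compute these combinations with orthogonal matching pursuit (OMP), which is much cheaper than
$\ell_1$-minimization.

\subsection{Exact Feature Selection}
A point admits \emph{exact feature selection} (EFS) if every point chosen to represent it comes
from its own subspace. The main theorem of \citet{DSB} guarantees EFS for a whole cluster when
\begin{equation}\label{eq:dsb}
\mu_c~<~r-\frac{2\sqrt{1-r^2}}{\sqrt[4]{12}}\,\cos\theta^* .
\end{equation}
Here $\mu_c$ is the largest correlation between a point inside the cluster and a point outside it,
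$r$ is the inradius of the cluster, and $\theta^*$ is the smallest principal angle to another
subspace. \citet{YRV} showed that $\mu_c<r^2$ also suffices.

In high dimension $r$ is small unless the cluster has exponentially many points. For intersecting
subspaces the right side of \eqref{eq:dsb} is then negative, and $r^2$ is far below $r$. The
experiments of \citet{DSB} nevertheless show EFS for subspaces with large intersections. They also
show an advantage of OMP over nearest neighbors (NN) under sparse sampling. That paper leaves open
both the analysis of random data and the explanation of this advantage.

\subsection{Contributions}
We first observe that for arbitrary data the three parameters in \eqref{eq:dsb} allow no further
improvement (Prop.~\ref{prop:worst}). We then assume that the cluster under study is sampled
uniformly. Nothing is assumed about the number, dimensions, angles or sampling of the other
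clusters.

Our main result (Thm.~\ref{theo:main}) removes the penalty from \eqref{eq:dsb}, up to an
arbitrarily small relative error, and proves a matching converse for dense sampling. For $d$ points
in dimension $k$, with $d/k\to\infty$ and $\log d=o(k)$, the admissible coherence exceeds $r^2$ by
a factor $\sqrt{k/(2\log(d/k))}$. Our second result (Thm.~\ref{theo:sparse}) shows that the
admissible coherence stays above $(1-o(1))/\sqrt k$ even when the inradius collapses.

When all clusters are sampled uniformly, we obtain thresholds with sharp constants for the affinity
between subspaces (Thm.~\ref{theo:aff}). They exceed the best previous guarantee for OMP that we
know of by a factor of order at least $\sqrt{\log d}$, and they separate OMP from NN.

\subsection{Paper Organization}
\noindent{\bf Section 2.} We describe the signal model and the pursuit.

\noindent{\bf Sections 3 and 4.} We state the coherence conditions, relate them to earlier work,
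and derive the phase transitions.

\noindent{\bf Section 5.} We discuss the limits of the results.

\noindent{\bf Section 6.} We give all proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $u(j)$ for an entry of a vector, $e_j$ for a standard
basis vector, and $\nu$ for the uniform probability measure on the unit sphere of $\R^k$. The
measure of a symmetric pair of caps is $\omega(a)=\nu\{u:|u(1)|>a\}$. Positive constants $c,C$ may
change from line to line.

Limits are taken along an arbitrary sequence of problems with $d\to\infty$, and \emph{with high
probability} (w.h.p.) means with probability tending to one. The phrase ``w.h.p., $A$ implies $B$''
means that $\Pp(A\text{ and not }B)\to0$.

\section{Greedy Feature Selection from a Random Cluster}

\subsection{Signal Model}\label{sec:model}
The data are unit vectors on subspaces $\sub_1,\dots,\sub_p$ of $\R^n$. We fix one subspace
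$\sub_i$, of dimension $k\ge2$, and identify it with $\R^k$. Its cluster is
$\set_i=\{y_1,\dots,y_d\}$, with $d>k$. The remaining points form a finite set $\set_{-i}$ disjoint
from $\sub_i$. We call them \emph{foreign}.

Except in Prop.~\ref{prop:worst}, the points $y_1,\dots,y_d$ are independent with law $\nu$, and
$\set_{-i}$ is an arbitrary set fixed in advance. All our estimates are uniform in $\set_{-i}$, so
this set may also be random and independent of $\set_i$.

\subsection{Greedy Feature Selection}
To represent $y\in\set_i$, OMP starts with the residual $y$. At each step it selects the data point
other than $y$ that has the largest absolute inner product with the residual. The new residual is
the projection of $y$ onto the orthogonal complement of the selected points. The algorithm stops
when the residual vanishes or $k$ points have been selected.

Following \citet{TG} and \citet{YRV}, we compare OMP with the \emph{reduced pursuit}, which may
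select only from $\set_i\setminus\{y\}$. Almost surely the reduced pursuit meets no ties and takes
exactly $k$ steps. Let $s_0=y,s_1,\dots,s_k=0$ be its residuals. For $0\le t<k$, let $x_t$ be the
point selected at residual $s_t$, and put
\[
w_t=s_t/\|s_t\|,\qquad m_t=|\ip{w_t}{x_t}|,\qquad m_*=\min_{t<k}m_t .
\]
The foreign points enter only through the seminorm
\[
h(u)=\max_{v\in\set_{-i}}|\ip uv|,\qquad u\in\sub_i .
\]
The two pursuits agree until OMP selects a foreign point. Hence
\begin{equation}\label{eq:crit}
\text{$y$ admits EFS if $h(w_t)<m_t$ for all $t$, and does not if $h(w_t)>m_t$ for some $t$.}
\end{equation}

\section{Exact Feature Selection from Unions of Subspaces}

\subsection{Geometric Conditions for EFS}

\subsubsection{Preliminaries}
\begin{DEFI}
The mutual coherence and the inradius of $\set_i$ are
\[
\mu_c=\max_{y\in\set_i}h(y),\qquad
r=\min_{y\in\set_i}\ \min_{u\in\sub_i,\ \|u\|=1}\ \max_{x\in\set_i\setminus\{y\}}|\ip ux| .
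\]
The residual coherence $\mu_w$ is the maximum of $h(w_t)$ over all $y\in\set_i$ and all $t$.
\end{DEFI}
In terms of the covering diameter $\epsilon$ of \citet{DSB}, $r=\sqrt{1-\epsilon^2/4}$. Clearly
$\mu_w\ge\mu_c$ and $m_*\ge r$.

For arbitrary data, EFS holds if $\mu_c<r^2$ \citep{YRV} or if $\cos\theta^*<r$ \citep{DSB,YV}.
Together these contain \eqref{eq:dsb}, because for $\cos\theta^*\ge r$ its right side is at most
$r-r\sqrt{1-r^2}\le r^2$. Apart from boundary cases, nothing more is true.

\begin{PROP}\label{prop:worst}
Let $k\ge2$, $0<r_0<c_0\le1$ and $\mu_0>r_0^2$. There is a data set with $r\ge r_0$,
$\cos\theta^*\le c_0$ and $\mu_c\le\mu_0$ in which some point of $\set_i$ does not admit EFS.
\end{PROP}

\subsubsection{General Result for EFS}
For a uniformly sampled cluster, the threshold moves from $r^2$ to $r$.

\begin{THEO}\label{theo:main}
Fix $\eta\in(0,1)$ and let $d\to\infty$ in the model of Section~\ref{sec:model}.
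\begin{itemize}
\item[(a)] For any dimensions $2\le k<d$, w.h.p.\ the condition
\begin{equation}\label{eq:main}
\mu_c~\le~r-\eta\,r(1-r)
\end{equation}
implies that every point of $\set_i$ admits EFS.
\item[(b)] If $d/k\to\infty$ and $\log\log d=o(k)$, then w.h.p.\ the condition
\[
\mu_c~\ge~r+\eta\,r(1-r)
\]
implies that some point of $\set_i$ does not admit EFS.
\end{itemize}
\end{THEO}
The worst-case threshold $r^2$ corresponds to $\eta=1$ in \eqref{eq:main}. No principal angle
appears, so the subspaces may intersect. The factor $1-r$ keeps the statement informative for very
dense clusters, where $r$ is close to one.

\subsubsection{EFS for Sparsely Sampled Subspaces}
The inradius is governed by the deepest hole in the cluster. When $d$ is close to $k$, the
residuals stay away from the deep holes, and a much weaker condition is enough.

\begin{THEO}\label{theo:sparse}
Fix $\eta\in(0,1)$, and suppose that $k\to\infty$ and $(d-k)/\log k\to\infty$.
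\begin{itemize}
\item[(a)] W.h.p., every point of $\set_i$ has $m_*\ge(1-\eta)/\sqrt k$, and the condition
\begin{equation}\label{eq:sparse}
\mu_c~\le~\frac{1-\eta}{\sqrt k}
\end{equation}
implies that every point of $\set_i$ admits EFS.
\item[(b)] Suppose also that $d/k\to1$. Then $\sqrt k\,r\to0$ in probability, while
$\sqrt k\,m_*\to1$ in probability for a given point. Moreover, there is a foreign cluster with
$\mu_c\le(1+\eta)/\sqrt k$ for which a given point w.h.p.\ does not admit EFS.
\end{itemize}
\end{THEO}
The value $1/\sqrt k$ is the inradius of the antipodal convex hull of an orthonormal basis. Thus a
nearly square random cluster, although badly conditioned, gives its own residuals the correlation
that an orthonormal basis would guarantee.

\subsubsection{Geometry underlying EFS}
A cluster has $dk$ residuals but only $d$ points, so $\mu_w$ could be much larger than $\mu_c$.
However, the residuals of one point have orthogonal increments, and their direction can turn only
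as fast as their norm decays. They therefore behave like a number of directions that is
polylogarithmic in $d$. Isoperimetry absorbs this factor into a small dilation of $h$, whatever the
shape of $h$, and gives $\mu_w\approx\mu_c$.

For the converse, the level $m_t$ falls to about $r$ before the residual has turned appreciably.
A foreign point whose correlation with $y$ exceeds $r$ is then selected.

For Thm.~\ref{theo:sparse}, the correlations of the unused points with the residual diffuse as the
residual turns, while each step removes the largest of them. Below the level $1/\sqrt k$, diffusion
would push points past the current maximum faster than one per step.

\subsection{Connections to Previous Work}

\subsubsection{Subspace Clustering with OMP}
The closest results are those of \citet{YRV}. Besides $\mu_c<r^2$, they prove EFS under $\mu_w<r$,
which parallels the condition of \citet{SC} for $\ell_1$-minimization. \citet{RVY} organize these
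conditions together with criteria such as \eqref{eq:crit}. The condition $\mu_w<r$ refers to the
trajectory of the algorithm, and \citet{YRV} link it to the data by $\mu_w\le\mu_c/r$. Our proof
replaces the factor $1/r$ by $1+o(1)$. When $d\sim k$, condition \eqref{eq:sparse} also goes beyond
$\mu_w<r$ by an unbounded factor, since the latter forces $\mu_c=o(1/\sqrt k)$.

When all clusters are uniform, \citet[Thm.~3]{HTB} prove EFS for affinities of order
$\sqrt{\log(d/k)}/\log N$, where $N$ is the total number of points and $d/k$ exceeds a numerical
constant. Their result allows a random projection of the data, and \citet{TB} treat noise. We
consider neither.

\subsubsection{Tools from Sparse Recovery and Probability}
\citet{FR} observed that the correlations of OMP residuals with an independent Gaussian vector
sample a normalized Brownian motion. They used this to avoid a union bound over iterations in
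compressive sensing. We use their idea in Lemmas~\ref{lem:max} and~\ref{lem:slab}.
Lemma~\ref{lem:dil} is a spherical form of the dilation inequality of \citet{LS}.
Lemma~\ref{lem:blocks} is an instance of the statistically equivalent blocks of \citet{Tu} and
\citet{Fr}. The facet count behind \eqref{eq:rlow} is standard for random polytopes. Describing a
killed diffusion by its distribution function, as in Lemma~\ref{lem:ou}, is familiar from the
inverse first passage problem \citep{CCCS}.

\section{EFS for Uniformly Sampled Unions of Subspaces}

\subsection{Subspace Distances}
Now let $\sub_1,\dots,\sub_p$ be distinct subspaces of dimension $k$, each carrying $d$ independent
uniform points. Let $\Phi_j$ be an orthonormal basis of $\sub_j$, and let $G_j=\Phi_i^T\Phi_j$. The
singular values of $G_j$ are the cosines of the principal angles. The \emph{affinity} of $\sub_i$
is
\[
\alpha=\max_{j\ne i}\|G_j\|_F/\sqrt k .
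\]
For two subspaces that share $q$ dimensions and are otherwise orthogonal, $\alpha^2$ is the overlap
ratio $q/k$.

\subsection{Phase Transitions for OMP and NN}
By NN we mean the rule that selects the $k$ points most correlated with $y$ in absolute value.

\begin{THEO}\label{theo:aff}
Fix $\eta\in(0,1)$, and assume that $\log d=o(k)$ and $\log p=o(\log d)$. Consider the two regimes
\[
\begin{array}{lll}
\text{dense:}& d/k\to\infty, & \alpha_*^2=\log(d/k)/\log d;\\[2pt]
\text{nearly critical:}& d/k\to1,\quad (d-k)/\log k\to\infty,\quad & \alpha_*^2=1/(2\log d).
\end{array}
\]
\begin{itemize}
\item[(a)] In both regimes, a given point of $\set_i$ admits EFS w.h.p.\ if
$\alpha\le(1-\eta)\alpha_*$, and fails to admit it w.h.p.\ if $\alpha\ge(1+\eta)\alpha_*$.
\item[(b)] In both regimes, w.h.p.\ all points of $\set_i$ admit EFS if
$\alpha\le(1-\eta)\alpha_*/\sqrt2$. In the dense regime, w.h.p.\ some point fails if
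$\alpha\ge(1+\eta)\alpha_*/\sqrt2$.
\item[(c)] In the dense regime, (a) also holds for NN. In the nearly critical regime, NN fails for
a given point w.h.p.\ as soon as $\alpha\ge\eta\alpha_*$.
\end{itemize}
\end{THEO}
Thus the two methods have the same first-order threshold under dense sampling, while the ratio of
their thresholds diverges near critical sampling. This is the pattern that \citet{DSB} observed. At
$d=10k$ they report a phase boundary near overlap $0.45$ for $k=20$ and $k=50$. Our asymptotic
formula gives $0.43$ and $0.37$ for these sizes.

\section{Discussion}

\subsection{Scope of the Results}
The theorems are asymptotic and concern noiseless data. They assume that the cluster under study is
uniform, and Prop.~\ref{prop:worst} shows that some assumption beyond $(\mu_c,r,\theta^*)$ is
unavoidable. The sufficient conditions remain valid if OMP is stopped early. The converses concern
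EFS, that is, the set of selected points. They do not exclude that a selected foreign point ends
with a small or zero coefficient.

\subsection{Open Questions and Future Work}
When $d/k$ tends to a finite limit larger than one, \eqref{eq:main} and \eqref{eq:sparse} both
apply, but we have not determined the sharp constant. In the nearly critical regime,
Thm.~\ref{theo:aff} locates the threshold for simultaneous success of all points only between
$\alpha_*/\sqrt2$ and $\alpha_*$. Extensions to anisotropic and noisy clusters are also open.

\section{Proofs}
To prove a limit, it is enough to prove it along some further subsequence of every subsequence. We
use this freely to separate cases.

\subsection{Proof of Proposition~\ref{prop:worst}}
Choose $r_0<r_1<c_1<c_0$ with $r_1c_1\le\mu_0$. Let $B$ be the set of unit vectors in $\R^k$ with
$|u(1)|\le r_1$. Every unit vector has inner product at least $r_1$ with some point of $B$. Taking
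two disjoint fine nets of $B$, we obtain a finite set of pairwise nonparallel points of $B$ that
contains $e_2,\dots,e_k$ and has $r\ge r_0$. Add to it the unit vector $y$ proportional to
$e_k+\varepsilon e_{k-1}+\dots+\varepsilon^{k-1}e_1$. This does not decrease $r$.

For small $\varepsilon$ we have $y\in B$, and the reduced pursuit for $y$ selects $e_k,\dots,e_2$
in that order. Then $w_{k-1}=e_1$ and $m_{k-1}\le r_1$. Let the only foreign point be
$c_1e_1+\sqrt{1-c_1^2}\,e_{k+1}$, on the line that it spans. Then $\cos\theta^*=c_1$,
$\mu_c\le r_1c_1$ and $h(w_{k-1})=c_1>m_{k-1}$. \hfill$\square$

\subsection{Estimates on the Sphere}
We use two standard facts \citep{Le}. The first is the isoperimetric inequality: among subsets of
the sphere of a given measure, caps have the smallest geodesic neighborhoods. The second is that
every nonnegative $1$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:conc}
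\nu\{|f-(\E f^2)^{1/2}|>x\}\le Ce^{-ckx^2}.
\end{equation}

\begin{LEMM}\label{lem:cap}
The function $\omega(a)(1-a^2)^{-(k-1)/2}$ is nonincreasing on $[0,1)$ and lies between
$(\pi(1+ka^2/2))^{-1/2}$ and $1$. Consequently:
\begin{itemize}
\item[(i)] $\omega(a+\beta a(1-a))\le\omega(a)\,e^{-\beta ka^2/4}$ for $\beta\ge0$.
\item[(ii)] If $\omega(a)\le1/4$ and $a^2\le1/2$, then $\log(1/\omega(a))\le3ka^2$. Hence
$3ka^2\ge\min\{k,\log(1/\omega(a))\}$ whenever $\omega(a)\le1/4$.
\item[(iii)] If $a\to0$ and $ka^2\to\infty$, then $\log(1/\omega(a))\sim ka^2/2$.
\end{itemize}
\end{LEMM}
\begin{proof}
The density of $u(1)$ is proportional to $(1-x^2)^{(k-3)/2}$. Substituting $1-x^2=(1-a^2)z$ shows
that the function equals $J(a)/J(0)$, where
\[
J(a)=\frac{k-1}2\int_0^1z^{(k-3)/2}(1-z+a^2z)^{-1/2}\,dz .
\]
This is nonincreasing. Jensen's inequality gives $J(a)\ge(2/k+a^2)^{-1/2}$, and
$J(0)=\sqrt\pi\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)\le\sqrt{\pi k/2}$. For (i), the number
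$a'=a+\beta a(1-a)$ satisfies $1-a'^2\le(1-a^2)(1-\beta a^2)$. For (ii), the lower bound gives
$\log(1/\omega(a))\le\frac54ka^2+\frac12\log\pi$, and $\pi<1/\omega(a)$. The two bounds together
give (iii).
\end{proof}

Put $F(x)=\nu\{h>x\}$. Note that $h(u)=\max_{z\in\mathcal Z}\ip uz$, where $\mathcal Z$ consists
of the projections of $\pm\set_{-i}$ onto $\sub_i$.

\begin{LEMM}\label{lem:dil}
Let $x>0$ and $0<a<1$ satisfy $F(x)\le\omega(a)/2$. Then $h\le x/a$ on the sphere, and
$F(\kappa x)\le\omega(\kappa a)/2$ for all $\kappa\ge1$.
\end{LEMM}
\begin{proof}
For nonzero $z\in\mathcal Z$, put $a_z=x/\|z\|$. Then $\omega(a_z)/2\le F(x)$, so $a_z\ge a$. This
is the first claim.

If $h(w)>\kappa x$ for a unit vector $w$, then $\ip w{z/\|z\|}>\kappa a_z$ for some $z$. In
particular $\kappa a<1$. On $A=\{h\le x\}$ we have $\ip u{z/\|z\|}\le a_z$. So the geodesic
distance from $w$ to $A$ exceeds
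\[
\arcsin(\kappa a_z)-\arcsin a_z\ \ge\ \arcsin(\kappa a)-\arcsin a ,
\]
where we used that the power series of $\arcsin$ has nonnegative coefficients. Since
$\nu(A)\ge\nu\{u(1)\le a\}$, isoperimetry bounds the measure of all such $w$ by
$\nu\{u(1)>\kappa a\}$.
\end{proof}

\subsection{The Residuals of the Reduced Pursuit}
Fix the point $y=y_1$. Let $\Pi_t$ project onto the orthogonal complement of $x_0,\dots,x_{t-1}$
in $\R^k$, so that $s_t=\Pi_ty$. Put $\tau_t=\log(1/\|s_t\|)$. The increments $s_t-s_{t+1}$ are
mutually orthogonal, and
\begin{equation}\label{eq:step}
\ip{w_t}{w_j}=e^{-|\tau_t-\tau_j|},\qquad
\frac{\|s_{t+1}\|^2}{\|s_t\|^2}=1-\frac{m_t^2}{\|\Pi_tx_t\|^2}.
\end{equation}

\begin{LEMM}\label{lem:decay}
Let $H=10\log^2d$. There is an absolute constant $C_1$ such that, with probability at least
$1-3d^{-3}$, we have $\tau_{k-1}\le H$ and, for all $t<k$,
\begin{equation}\label{eq:reg1}
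\sqrt k\,m_t\le C_1\sqrt{\log d},\qquad
\big|\sqrt k\,\|\Pi_tx_t\|-\sqrt{k-t}\,\big|\le C_1\sqrt{\log d}.
\end{equation}
\end{LEMM}
\begin{proof}
For $j\ne1$, run the reduced pursuit with $y_j$ deleted. Its directions $w_t'$ and projectors
$\Pi_t'$, for $t<k$, are independent of $y_j$. If $x_t=y_j$, then $w_t'=w_t$ and $\Pi_t'=\Pi_t$.

By \eqref{eq:conc}, each inequality in \eqref{eq:reg1}, written for $(w_t',\Pi_t',y_j)$, fails with
probability at most $d^{-5}$. The direction of $\Pi_t'y_j$ is uniform in a space of dimension $k-t$
that contains $w_t'$. For $t\le k-2$, Lemma~\ref{lem:cap} shows that the sine of the angle between
these two vectors is below $d^{-5/(k-t-1)}$ with probability at most $d^{-5}$. If $x_t=y_j$, this
sine is $\|s_{t+1}\|/\|s_t\|$. Take a union bound over $j$ and $t$, and note that
$5\log d\sum_{t\le k-2}(k-t-1)^{-1}\le H$.
\end{proof}

\begin{LEMM}\label{lem:max}
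Fix the residuals, and let $Q$ be a uniformly random orthogonal matrix. For every seminorm $h$,
every $j<k$ and every $x>0$,
\begin{equation}\label{eq:levy}
\Pp_Q\Big(\max_{t\ge j}h(Qs_t)>x\|s_j\|\Big)\le2F(x).
\end{equation}
Consequently, for the random cluster and $0<\Delta\le1$,
\begin{equation}\label{eq:key}
\Pp\Big(\max_th(w_t)>(1+\Delta)x\Big)\le3d^{-3}+2\min\{k,\,1+2H/\Delta\}\,F(x).
\end{equation}
\end{LEMM}
\begin{proof}
Any change of signs of the orthogonal vectors $s_t-s_{t+1}$ is realized by an orthogonal map. So
the joint law of the vectors $Q(s_t-s_{t+1})$ is invariant under sign changes. For such a sequence,
L\'evy's inequality \citep[Prop.~2.3]{LT} bounds the tail of the largest seminorm of a partial sum
by twice the tail of the seminorm of the full sum. Summing from $t=k-1$ down to $t=j$ gives
\eqref{eq:levy}.

Rotating the cluster by an independent $Q$ preserves its law, rotates the residuals, and leaves
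each $\tau_t$ unchanged. Condition on an unrotated cluster with $\tau_{k-1}\le H$. Group the times
$t$ according to $\lfloor\tau_t/\log(1+\Delta)\rfloor$. There are at most $\min\{k,1+2H/\Delta\}$
groups. If $j$ is the first time in the group of $t$, then $h(Qw_t)>(1+\Delta)x$ implies
$h(Qs_t)>x\|s_j\|$. Apply \eqref{eq:levy} to each group.
\end{proof}

Let $\mathcal F_t$ be generated by $y$ and by the values and indices of $x_0,\dots,x_{t-1}$. Define
\[
K_t=\{u\in\R^k:\ |\ip u{w_j}|\le m_j\text{ for all }j<t\},\qquad \nu_t=\nu(K_t).
\]

\begin{LEMM}\label{lem:blocks}
Given $\mathcal F_t$, the $d-1-t$ unused points are independent with law $\nu(\,\cdot\mid K_t)$.
For $1\le t\le k$, the variable $1-\nu_t$ is distributed as the $t$-th smallest of $d-1$
independent uniform variables on $[0,1]$.
\end{LEMM}
\begin{proof}
Fix $y$ and an admissible ordered list of $t$ selected points. Up to ties, the pursuit produces
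this list exactly when all other points lie in $K_t$. This gives the first claim. The ratio
$\nu_{t+1}/\nu_t$ is the conditional distribution function of $|\ip u{w_t}|$, evaluated at the
largest of $d-1-t$ independent samples. Given $\mathcal F_t$, it is therefore the maximum of
$d-1-t$ independent uniform variables. The decreasing order statistics of $d-1$ uniform variables
obey the same recursion.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}(a)}
We will show that w.h.p.
\begin{equation}\label{eq:muw}
\mu_w\le(1+\eta(1-r))\,\mu_c .
\end{equation}
Together with \eqref{eq:main}, this gives $\mu_w\le r(1-\eta^2(1-r)^2)<r$, and \eqref{eq:crit}
applies. We may assume that $h\not\equiv0$, and that either $k$ is constant or $k\to\infty$.

First, we claim that for each fixed $M>0$,
\begin{equation}\label{eq:hole}
\omega(r)\ge M/d\quad\text{w.h.p.}
\end{equation}
Let $\omega(a)=M/d$, and take a fixed number $J$ of sets $\{|\ip u{u_j}|>a\}$. For constant $k$,
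choose fixed nonparallel unit vectors $u_j$. The sets are then eventually disjoint. For
$k\to\infty$, choose the $u_j$ orthonormal. Each pairwise intersection then has measure at most
$2\omega(\sqrt2a)=o(1/d)$ by Lemma~\ref{lem:cap}(i),(ii). In both cases, the numbers of cluster
points in the $J$ sets converge to independent Poisson variables of mean $M$. If one set is empty,
then $r\le a$. Hence $\limsup\Pp(r>a)\le(1-e^{-M})^J$ for every $J$, which proves the claim.

Now fix $M$. Since $F$ is continuous, we can choose $x$ and $a$ with $F(x)=\omega(a)/2=M/d$. Then
$\Pp(\mu_c\le x)\le e^{-M}$. As $M$ is arbitrary, it suffices to show that
$\mu_w\le(1+\eta(1-r))x$ w.h.p.

Suppose that $k$ is constant. By \eqref{eq:hole}, $\omega(a)/\omega(r)\to0$ in probability. By
Lemma~\ref{lem:cap}, $(1-a)/(1-r)\to0$ in probability as well. Lemma~\ref{lem:dil} then gives
$\mu_w\le x/a\le(1+\eta(1-r))x$ w.h.p.

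Suppose that $k\to\infty$. Put $\ell=ka^2$ and $\Delta=\eta(1-a)/3$. Then $\ell\to\infty$ by
Lemma~\ref{lem:cap}(ii). Lemmas~\ref{lem:dil} and~\ref{lem:cap}(i) give
$F((1+\Delta)x)\le(M/d)e^{-\eta\ell/12}$. Summing \eqref{eq:key} over the $d$ points, we get
\[
\Pp\big(\mu_w>(1+\Delta)^2x\big)\le3d^{-2}+2M\min\{k,1+2H/\Delta\}\,e^{-\eta\ell/12}.
\]
If $a^2>1/2$, then $k\le2\ell$. Otherwise $\Delta\ge\eta/12$, and $H=O(\ell^2)$ by
Lemma~\ref{lem:cap}(ii). So the bound tends to zero. Finally, $r\le a$ w.h.p.\ by \eqref{eq:hole},
and then $(1+\Delta)^2\le1+3\Delta\le1+\eta(1-r)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:main}(b)}
First, we bound the inradius from below, using only $d/k\to\infty$. Define $\lambda$ by
$\omega(\lambda)=4(k/d)\log(d/k)$. If $r<\lambda$, then the antipodal convex hull of some $d-1$
points has a facet at distance less than $\lambda$ from the origin. The unit normal of this facet
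is determined by $k$ signed points. The other $d-k-1$ points have absolute inner product less than
$\lambda$ with it. Therefore
\begin{equation}\label{eq:rlow}
\Pp(r<\lambda)\le d\,2^k\binom dk(1-\omega(\lambda))^{d-k-1}
\le d\,(2ed/k)^k\,(d/k)^{-(4-o(1))k}\to0 .
\end{equation}

Put $\ell=k\lambda^2$ and $\lambda_j=\lambda+j\eta\lambda(1-\lambda)/3$ for $j=1,2,3$.
Lemma~\ref{lem:cap}(ii) gives $\ell\ge c\min\{k,\log(d/k)\}$. By our hypotheses, $\ell\to\infty$
and $\log\log(d/k)=o(\ell)$. Lemma~\ref{lem:cap}(i) now gives
\begin{equation}\label{eq:few}
d\,\omega(\lambda_1)\le k\,e^{-\eta\ell/12+o(\ell)} .
\end{equation}

Second, we show that
\begin{equation}\label{eq:point}
\Pp(y\text{ admits EFS}\mid y)\to0\quad\text{uniformly on }\{h(y)\ge\lambda_3\}.
\end{equation}
By rotation invariance, conditioning on $y$ does not change the law of
$(\|s_t\|,m_t,\nu_t)_t$. If $\lambda$ stays away from zero, then $k=O(\ell)$, and \eqref{eq:few}
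gives $m_0\le\lambda_1<h(y)$ w.h.p. So assume that $\lambda\to0$. Put $\beta=e^{-\eta\ell/24}$ and
$T=\lceil\beta k\rceil$.

\emph{The residual hardly turns before time $T$.} We have $\log(d/k)=O(\ell)$ by
Lemma~\ref{lem:cap}(ii). Hence $\log\binom d{T-1}\le\beta k\log(ed/(\beta k))=o(k)$. For a fixed
set of $T-1=o(k)$ other points and fixed $\varepsilon>0$, the projection of $y$ onto their span has
norm above $\varepsilon$ with probability at most $Ce^{-ck\varepsilon^2}$, by \eqref{eq:conc}. A
union bound gives $\|s_{T-1}\|\to1$ in probability.

\emph{The level falls to $\lambda_2$ before time $T$.} Suppose that $m_t>\lambda_2$ for all $t<T$
and that $\|s_{T-1}\|\ge\lambda_1/\lambda_2$. The latter holds w.h.p. Every unit vector outside
$K_T$ then has $|\ip u{s_t}|>\lambda_1$ for some $t$. Applying \eqref{eq:levy} to the seminorm
$|u(1)|$ gives $1-\nu_T\le2\omega(\lambda_1)$. By Lemma~\ref{lem:blocks} and Markov's inequality,
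this has probability at most $2d\,\omega(\lambda_1)/T$, which tends to zero by \eqref{eq:few}.

\emph{A foreign point wins.} Let $t$ be the first time before $T$ with $m_t\le\lambda_2$, or $t=0$
if there is none. Write $w_t=\|s_t\|y+f$, where $f\perp y$ and $\|f\|\le1$. Given $y$, the law of
$f$ is invariant under orthogonal maps that fix $y$. Choose $z\in\mathcal Z$ with $\ip yz=h(y)$.
Then $\E[\ip fz^2\mid y]\le1/(k-1)=o(\lambda^2)$. Thus w.h.p.
\[
h(w_t)\ge\|s_t\|\lambda_3-|\ip fz|>\lambda_2\ge m_t ,
\]
which proves \eqref{eq:point}. Since $\eta$ is arbitrary, we have also shown that, in probability,
\begin{equation}\label{eq:dense}
r/\lambda\to1\quad\text{and}\quad m_*/\lambda\to1\qquad\text{when }\lambda\to0 .
\end{equation}

Finally, let $W$ count the points with $h(y)\ge\lambda_3$, and let $W'$ count those among them that
admit EFS. The variable $W$ is binomial, and we may assume $\E W>0$. By \eqref{eq:point},
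$\E W'=o(\E W)$. For fixed $M\ge2$,
\[
\Pp(W'=W\ge1)\le\Pp(W'\ge\E W/M)+\Pp(1\le W<\E W/M)\le o(1)+4/M .
\]
Indeed, the last event is empty unless $\E W>M$, and in that case Chebyshev's inequality applies.
The map $x\mapsto x+\eta x(1-x)$ is increasing on $[0,1]$. So when $r\ge\lambda$, the condition in
(b) forces $W\ge1$. Together with \eqref{eq:rlow}, this completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:sparse}(a)}
It suffices to show that, for each fixed $b\in(1/2,1)$, w.h.p.\ all points have
$\sqrt k\,m_*\ge b$. Indeed, \eqref{eq:muw} and \eqref{eq:sparse} give $\sqrt k\,\mu_w\le1-\eta^2$.
If $d/k\to\infty$, then $\sqrt k\,r\to\infty$ by \eqref{eq:rlow} and Lemma~\ref{lem:cap}(ii), and
we are done. So assume that $d=O(k)$.

Let $X$ be the stationary Ornstein--Uhlenbeck process, that is, the continuous centered Gaussian
process with covariance $e^{-|\tau-\tau'|}$.

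\begin{LEMM}\label{lem:ou}
For each $b\in(0,1)$ there are $\beta>2/b^2$ and $\vartheta<1$ with the following property. Let
$0=\tau_0<\dots<\tau_T$, let $a_0,\dots,a_T>0$ with $a_T=b$, and put
$\gamma_t=\Pp(|X(\tau_j)|\le a_j\text{ for all }j<t)$. Then
\[
\gamma_{T+1}\le\vartheta\max_{0\le t\le T}\gamma_t\,e^{-\beta(\tau_T-\tau_t)} .
\]
\end{LEMM}
\begin{proof}
Put $\mathcal Lf=f''+xf'$. Let $\psi$ solve $\mathcal L\psi=-\beta\psi$ with $\psi(0)=0$ and
$\psi'(0)=1$. Take first $\beta=2/b^2$. The function $\psi_0(x)=xe^{-x^2/(2b^2)}$ satisfies
\[
\mathcal L\psi_0+\beta\psi_0=-(b^{-2}-1)(1-x^2/b^2)\,\psi_0<0\quad\text{on }(0,b).
\]
Moreover,
\[
\big(e^{x^2/2}(\psi'\psi_0-\psi\psi_0')\big)'=-e^{x^2/2}\,\psi\,(\mathcal L\psi_0+\beta\psi_0).
\]
So $\psi/\psi_0$ increases from $1$ as long as $\psi>0$ and $x\le b$. It follows that $\psi>0$ and
$\psi'>\psi\psi_0'/\psi_0\ge0$ on $(0,b]$. By continuity, we can increase $\beta$ slightly and find
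$b'\in(b,1)$ such that $\psi'>0$ on $[0,b']$. The equation shows that $\psi$ is concave there.
Rescale so that $\psi(b')=1$. Then $\psi(x)\ge x$ on $[0,b']$, and $\vartheta:=\psi(b)<1$.

Put $A=\max_{t\le T}\gamma_te^{\beta\tau_t}\ge1$ and
\[
U(\tau,x)=\Pp\big(|X(\tau)|\le x,\text{ and }|X(\tau_j)|\le a_j\text{ whenever }\tau_j<\tau\big).
\]
We claim that $U(\tau,x)\le Ae^{-\beta\tau}\psi(x)$ on $[0,\tau_T]\times[0,b']$. At $\tau=0$ this
holds because $U(0,x)\le x$. As $\tau$ passes a time $\tau_j$, the function $U$ can only jump down.

On $(\tau_{t-1},\tau_t]$, the density $f$ of the surviving paths solves
$\partial_\tau f=f''+(xf)'$. Integrating over $[-x,x]$ gives $\partial_\tau U=\mathcal LU$. The
function $Ae^{-\beta\tau}\psi(x)$ solves the same equation. Both functions vanish at $x=0$, and
$U(\tau,b')\le\gamma_t\le Ae^{-\beta\tau}$. The parabolic maximum principle, applied on each
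interval in turn, proves the claim. Finally, $\gamma_{T+1}=U(\tau_T,b)$.
\end{proof}

By Lemma~\ref{lem:blocks}, $\nu_t$ has the law of $\Gamma_{d-t}/\Gamma_d$, where $\Gamma_j$ is the
sum of the first $j$ terms of a sequence of independent standard exponential variables. Chernoff's
bound shows that, with probability at least $1-d^{-3}$,
\begin{equation}\label{eq:reg2}
\Big|\frac{d\,\nu_t}{d-t}-1\Big|\le C_2\sqrt{\frac{\log d}{d-k}}=o(1)
\end{equation}
for all $t\le k$, with an absolute constant $C_2$. In particular $\nu_t\ge1/d$.

For $T<k$, call the pursuit \emph{regular up to $T$} if $\tau_T\le H$, \eqref{eq:reg1} holds for
$t<T$, and \eqref{eq:reg2} holds for $t\le T$. This event belongs to $\mathcal F_T$.

\begin{LEMM}\label{lem:slab}
Fix $b\in(1/2,1)$. If the pursuit is regular up to $T$ and $\sqrt k\,m_t\ge b$ for all $t<T$, then
\[
\nu\{u\in K_T:\ \sqrt k\,|\ip u{w_T}|\le b\}\le(\vartheta+o(1))\,\nu_T ,
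\]
uniformly in $T$ and in the realization.
\end{LEMM}
\begin{proof}
Hold the pursuit fixed. Put $a_t=\sqrt k\,m_t$ for $t<T$, and $a_T=b$. Let $g$ be a standard
Gaussian vector in $\R^k$. By \eqref{eq:step}, $(\ip g{w_t})_t$ has the law of $(X(\tau_t))_t$.
Hence $\gamma_t=\Pp(g\in D_t)$, where $D_t=\{z:|\ip z{w_j}|\le a_j\text{ for all }j<t\}$.

We first compare the Gaussian measure with $\nu$. Since $D_t$ is symmetric and convex,
$\phi(s)=\Pp(g\in sD_t)$ is nondecreasing and log-concave. Since all $a_j\ge1/2$,
\[
\phi(1/2)\ge\Pp\Big(\sup_{[0,H]}|X|\le1/4\Big)\ge e^{-CH}.
\]
The last step uses the Markov property. From any point of $[-\frac18,\frac18]$, with probability at
least $c$, the process stays in $[-\frac14,\frac14]$ for unit time and ends in
$[-\frac18,\frac18]$.

By concavity, the slope of $\log\phi$ on $[3/4,\infty)$ is at most $4CH$. As $H=O(\log^2k)$, we get
$\phi(1\pm k^{-1/4})=(1+o(1))\phi(1)$. The direction of $g$ has law $\nu$, and
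$|\,\|g\|/\sqrt k-1|\le k^{-1/4}$ except with probability $Ce^{-c\sqrt k}$. Therefore
\[
\nu(D_t/\sqrt k)=(1+o(1))\,\gamma_t+O(e^{-c\sqrt k}),\qquad t\le T+1 .
\]
For $t\le T$ the left side is $\nu_t$, so $\gamma_t=(1+o(1))(d-t)/d$ by \eqref{eq:reg2}. For
$t=T+1$ it is the measure that we wish to bound.

Since $\log d=o(d-k)$, \eqref{eq:reg1} gives $k\|\Pi_tx_t\|^2\le(1+o(1))(d-t-1)$ for $t<T$. Using
\eqref{eq:step} and $\beta b^2>2$, we find for large $k$ that
\[
\beta(\tau_{t+1}-\tau_t)\ge\frac{\beta\,m_t^2}{2\|\Pi_tx_t\|^2}\ge\frac1{d-t-1}
\ge\log\frac{d-t}{d-t-1}.
\]
So $e^{-\beta(\tau_T-\tau_t)}\le(d-T)/(d-t)$. Lemma~\ref{lem:ou} now gives
$\gamma_{T+1}\le(\vartheta+o(1))(d-T)/d$, and the claim follows from \eqref{eq:reg2}.
\end{proof}

With probability at least $1-4d^{-2}$, Lemma~\ref{lem:decay} and \eqref{eq:reg2} hold for all $d$
points. On this event, suppose that some point has a first time $T$ with $\sqrt k\,m_T<b$.
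Lemma~\ref{lem:slab} gives $\nu_{T+1}\le(\vartheta+o(1))\nu_T$. But \eqref{eq:reg2} gives
$\nu_{T+1}=(1-o(1))\nu_T$. For large $k$ this is a contradiction. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:sparse}(b)}
Fix $\varepsilon\in(0,1/2)$.

First, we bound $r$. The $k\times d$ matrix $Y$ of cluster points is a Gaussian matrix whose
columns have been divided by their norms, and w.h.p.\ these norms are all $(1+o(1))\sqrt k$. Since
$d/k\to1$, the empirical law of the singular values of $Y$ converges to the density
$\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ \citep{MP}. So w.h.p.\ there is a subspace $E$ of dimension at
least $\varepsilon k/2$ on which $\|Y^Tu\|\le\varepsilon\|u\|$.

At a vertex $u$ of the polytope $\{u\in E:\|Y^Tu\|_\infty\le1\}$, at least $\dim E$ entries of
$Y^Tu$ equal $\pm1$. Hence $\varepsilon\|u\|\ge\sqrt{\varepsilon k/2}$, and
$r\le1/\|u\|\le\sqrt{2\varepsilon/k}$. This proves that $\sqrt k\,r\to0$.

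Second, we fix $B>1$ and show that $\Pp(\sqrt k\,m_*\ge B)\to0$. Put
$T=\lfloor(1-\varepsilon)k\rfloor$ and
\[
V_t=\|s_t\|^{-2},\qquad \xi_t=V_ts_t,\qquad Z_t=k\sum_{j=2}^d\ip{y_j}{\xi_t}^2 .
\]
Since $\ip{\xi_t}{\xi_j}=V_{\min(t,j)}$, the vector $\xi_{t+1}-\xi_t$ has squared norm
$V_{t+1}-V_t$. It lies in the orthogonal complement $N_t$ of $w_0,\dots,w_t$, which has dimension
$k-t-1$.

A projector $\Pi$ of rank $j$ satisfies $\nu\{\|\Pi u\|^2\le x\}\le(exk/j)^{j/2}$
\citep[Lemma~2.2]{DG}. A union bound over the at most $2^d$ sets of $T$ points therefore gives a
constant $M=M(\varepsilon)$ with $V_T\le M$ w.h.p. Let $A_t\in\mathcal F_t$ be the event that the
pursuit is regular up to $t$, that $V_t\le M$, and that $\sqrt k\,m_j\ge B$ for all $j<t$. These
events decrease in $t$, and $\Pp(\sqrt k\,m_*\ge B)\le\Pp(A_T)+o(1)$.

We estimate $\E[Z_{t+1}-Z_t\mid\mathcal F_{t+1}]$ on $A_{t+1}$, for $t<T$. Points selected before
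$x_t$ contribute nothing. The contribution of $x_t$ drops to zero from
\[
km_t^2V_t=\big(k\|\Pi_tx_t\|^2-km_t^2\big)(V_{t+1}-V_t)=(k-t+o(k))(V_{t+1}-V_t),
\]
by \eqref{eq:step} and \eqref{eq:reg1}. Each of the $d-t-2$ unused points $x$ has law
$\nu(\,\cdot\mid K_{t+1})$, which is invariant under orthogonal maps of $N_t$. So the cross term
has mean zero, and the expected contribution of $x$ grows by
\[
k\,(V_{t+1}-V_t)\,\frac{\E[\|P_{N_t}x\|^2\mid\mathcal F_{t+1}]}{k-t-1}=(1+o(1))(V_{t+1}-V_t).
\]
Here $P_{N_t}$ projects onto $N_t$, and we used \eqref{eq:conc}, $\nu_{t+1}\ge1/d$ and
$k-t-1\ge\varepsilon k$. Because $d-k=o(k)$, the gains and the loss cancel up to
$o(k)(V_{t+1}-V_t)$, uniformly in $t$. Since $Z_t\ge0$, it follows that
\[
\E[Z_{t+1}1_{A_{t+1}}]\le\E[Z_t1_{A_t}]+o(k)\,\E[(V_{t+1}-V_t)1_{A_{t+1}}].
\]
Summing over $t$ and using $\E Z_0=d-1$, we obtain $\E[Z_T1_{A_T}]\le d+o(k)M=(1+o(1))k$.

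In the other direction, on $A_T$ we have, by \eqref{eq:step} and \eqref{eq:reg1},
\[
\log V_T\ge\sum_{t<T}\frac{B^2-o(1)}{k-t}=B^2\log(1/\varepsilon)-o(1).
\]
At least $\varepsilon k$ points are unused at time $T$. By Lemma~\ref{lem:slab} with $b=3/4$, each
of them satisfies $\sqrt k\,|\ip x{w_T}|>3/4$ with conditional probability at least an absolute
constant. Thus $\E[Z_T1_{A_T}]\ge ck\,\varepsilon^{1-B^2}\,\Pp(A_T)$ for large $k$. The two bounds
give $\limsup\Pp(A_T)\le C\varepsilon^{B^2-1}$. Letting $\varepsilon\to0$ and using part (a), we
conclude that $\sqrt k\,m_*\to1$.

Finally, put $a=(1+\eta)/\sqrt k$ and $\sub_i=\R^k\times\{0\}\subset\R^{2k}$. Let the foreign
cluster be a net of the unit sphere of $\{(au,\sqrt{1-a^2}\,u):u\in\R^k\}$. If the net is fine
enough, then $1+\eta/2\le\sqrt k\,h\le1+\eta$ on the unit sphere of $\sub_i$. By \eqref{eq:crit}, a
given point fails w.h.p. \hfill$\square$

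\subsection{Proof of Theorem~\ref{theo:aff}}
Put $\chi=\sqrt{2\log d/k}$, which tends to zero. By Lemma~\ref{lem:cap}(iii),
$\omega(\kappa\chi)=d^{-\kappa^2+o(1)}$ for fixed $\kappa>0$. In the dense regime,
Lemma~\ref{lem:cap} gives $\lambda\sim\sqrt{2\log(d/k)/k}=\alpha_*\chi$. In the nearly critical
regime, $\alpha_*\chi=1/\sqrt k$. By \eqref{eq:dense} and Thm.~\ref{theo:sparse}, in both regimes
$m_*/(\alpha_*\chi)\to1$ in probability, and the lower bound holds for all points at once.

By \eqref{eq:conc}, for uniform $u$, each of $\|G_j^Tu\|$ and $\|G_ju\|$ is within
$\zeta=C\sqrt{\log d/k}$ of $\|G_j\|_F/\sqrt k$, except with probability $d^{-5}$. We have
$\zeta=o(\alpha_*)$. Indeed, $\zeta^2/\alpha_*^2=O(\log^2k/k)$ if $d\le k^2$, and
$\alpha_*^2\ge1/2$ otherwise.

\emph{Sufficiency.} Averaging over the foreign points gives
\[
\E F(x)\le pd\,\big(d^{-5}+\omega(x/(\alpha+\zeta))\big).
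\]
Take $x=(1-\eta/2)\alpha_*\chi$. For some $c=c(\eta)>0$, the right side is at most $d^{-c}$ under
the condition in (a), and at most $d^{-1-c}$ under the condition in (b). Apply \eqref{eq:key} with
$\Delta=\eta/2$. It shows that w.h.p.\ $\max_th(w_t)\le(1-\eta^2/4)\alpha_*\chi$, for a given point
in case (a) and for all points in case (b). Now use \eqref{eq:crit}.

\emph{Failure of a given point.} Let $j$ attain $\alpha$. Let $w$ be uniform on the sphere and
independent of $\set_j$. W.h.p.\ $\|G_j^Tw\|\ge\alpha-\zeta$. Also $d\,\omega(\kappa\chi)\to\infty$
for each fixed $\kappa<1$. Hence w.h.p.
\begin{equation}\label{eq:hlow}
h(w)\ge(1-o(1))(\alpha-\zeta)\chi .
\end{equation}
By rotation invariance, we may take for $w$ the direction $w_t$ at the first time with $m_t=m_*$.
If $\alpha\ge(1+\eta)\alpha_*$, this gives $h(w_t)>m_t$ w.h.p.

\emph{Failure of some point.} Let $\alpha\ge(1+\eta)\alpha_*/\sqrt2$ in the dense regime, and put
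$\kappa=\sqrt2\,(1+\eta/2)/(1+\eta)<\sqrt2$. In subspace coordinates, let $W$ count the pairs
$(y,v)\in\set_i\times\set_j$ with
\[
|y^TG_jv|>\kappa\alpha\chi,\qquad\|G_j^Ty\|\le\alpha+\zeta,\qquad\|G_jv\|\le\alpha+\zeta .
\]
Since $\zeta=o(\alpha)$, a pair is counted with probability $d^{-\kappa^2+o(1)}$. Given either one
of its points, it is counted with probability at most $d^{-\kappa^2+o(1)}$. Disjoint pairs are
independent. Therefore
\[
\operatorname{Var}W/(\E W)^2\le d^{\kappa^2-2+o(1)}+d^{-1+o(1)}\to0 .
\]
So w.h.p.\ $\mu_c>(1+\eta/2)\alpha_*\chi\ge(1+\eta/4)r$, by \eqref{eq:dense}, and
Thm.~\ref{theo:main}(b) applies.

\emph{Nearest neighbors.} Let $a$ be the $k$-th largest of $|\ip y{y_2}|,\dots,|\ip y{y_d}|$. NN
succeeds if $h(y)<a$ and fails if $h(y)>a$. The variable $\omega(a)$ is the $k$-th smallest of
$d-1$ uniform variables, so $d\,\omega(a)/k\to1$ in probability.

In the dense regime this gives $a/(\alpha_*\chi)\to1$. The bound on $\E F(x)$ and \eqref{eq:hlow},
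with $w=y$, then give the same threshold as in (a). In the nearly critical regime $\omega(a)\to1$.
Since $\sqrt k\,u(1)$ is asymptotically standard normal, $a/(\alpha_*\chi)=\sqrt k\,a\to0$. If
$\alpha\ge\eta\alpha_*$, then \eqref{eq:hlow} gives $h(y)>a$ w.h.p. \hfill$\square$

\end{document}
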